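\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cD}{\mathcal D}
\newcommand{\PP}{\mathbb P}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\sj}{^{[j]}}

\title{Root-$n$ Proportional Odds Estimation with Features\\ Derived from Sparse Encounter Records}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Event times in electronic health records can be annotated by regressing them on features of each patient's latent encounter intensity. Liang et al.\ (2021) proved root-$n$ normality for the feature effects in a proportional odds model, treating the features as known without error. We remove this assumption. For linear features, including functional principal component scores, we construct an estimator that is root-$n$ normal even when the expected number of encounters per patient is fixed and arbitrarily small. If the counts tend to infinity, however slowly, it attains the efficiency bound for error-free features. For analytic nonlinear features, the same bound is attained once the counts grow faster than $\log n$. The latent distribution is unspecified and the baseline odds need only be continuous. We also find the exact threshold for root-$n$ estimation in a two-component model. With $M$ encounters per patient and $O(n)$ unlabeled records, the rate is attainable when $|\beta|<4\lim_k\{k!\,\pr(M\ge k)^{1/2}\}^{1/k}$ and unattainable when the inequality is reversed. If $M$ is bounded, no amount of unlabeled data restores it.
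\end{abstract}

\noindent\textbf{Keywords:} censoring, corrected score, electronic health records, point process, proportional odds model, semiparametric efficiency.

\section{Introduction}

Electronic health records seldom state when a clinical event occurred, although they contain dated codes whose pattern reflects that time. Chart review supplies the event time for only a few patients. The multi-modal automated time annotation (MATA) method of \citet{liang} combines the two sources. It applies the functional principal component analysis (FPCA) of \citet{wu} to $N$ unlabeled records, derives features from each patient's estimated encounter intensity, and fits a B-spline proportional odds (PO) model to $n$ labeled records.

The main result of \citet{liang}, their Theorem 2, is that the estimated feature effects are root-$n$ normal. As the authors point out, it does not account for the error in the derived features. A large unlabeled sample determines the FPCA basis accurately, but the features of a given patient still rest on that patient's own encounters. For example, if $\wh W$ averages a bounded function $\phi$ over $M$ encounter times with density $f$, and $W=\int\phi f$, then
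\[
E(e^{b\wh W}\mid f,M)=e^{bW}\{1+b^2\var_f(\phi)/(2M)+O(M^{-2})\}.
\]
This suggests that substituting $\wh W$ for $W$ requires $M\gg n^{1/2}$. In the lung cancer data of \citet{liang}, seven of the nine code groups occur at most three times for more than 70\% of the patients.

With error-free covariates, efficient estimation in the PO model is well understood \citep{murphy,shen,dabrowska}. With mismeasured covariates, the closest work is that of \citet{sinha}, who derived martingale estimating equations for a covariate measured repeatedly with additive error; \citet{wen} treated interval censoring. In encounter data the error distribution depends on the latent curve, and a patient may have one encounter or none. For linear regression on proportions estimated from counts, \citet{battaglia} showed that substitution has an asymptotic bias proportional to $\lim n^{1/2}E(M^{-1})$, and corrected it when this limit is finite. That regime still has counts of order at least $n^{1/2}$. Recent work on latent point process representations \citep{knight} and on binomial mixing densities with unequal numbers of trials \citep{lee} concerns different targets.

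In this paper we obtain the conclusion of Theorem 2 of \citet{liang}, for a corrected estimator, without observing the features. For linear features, root-$n$ normality holds with a fixed count distribution such as the Poisson. The limiting covariance of their theorem is recovered as soon as the counts diverge, at any rate. For analytic nonlinear features, it is recovered when the counts grow faster than $\log n$. We then show that the upper tail of the count distribution decides whether the root-$n$ rate is possible, and we determine the threshold exactly in a two-component model. In that model, Poisson counts with mean $0.1$ permit root-$n$ estimation, whereas a fixed count of any size does not.

Several ingredients are borrowed. Replacing an estimating function by a conditionally unbiased version is the corrected score principle \citep{stefanski,nakamura}. Reweighting a logistic score to make it correctable goes back to \citet{huang}, with weights chosen for efficiency by \citet{buzas}; \citet{sinha} use a similar reweighting of the PO martingale. Our three corrections adapt the Poisson estimator \citep{beskos}, randomized truncation of a series \citep{mcleish,rhee}, and Taylor expansion with sample splitting \citep{koltchinskii}. The final update is a split-sample one-step estimator \citep{schick}. The lower bound starts from the familiar zero-information argument for mixture models \citep{vdv91,escanciano}, and obtains its sharp constant from Carlson's theorem.

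Section 2 describes the models and the estimator. Section 3 states the asymptotic results, and Section 4 discusses their scope. All proofs are in the appendices.

\section{Corrected Semi-supervised Estimation}

Let $T$ be the event time and $C\in[0,\cE]$ the follow-up time. Put $X=\min(T,C)$, $\Delta=I(T\le C)$ and $Y(t)=I(X\ge t)$. For every patient we observe $C$, baseline covariates $U$, and the $M\sj$ encounter times in $[0,C]$ of each code $j=1,\dots,q$. The pair $(X,\Delta)$ is observed for the $n$ labeled patients only. All $n+N$ patients are independent and identically distributed. We write $\PP_n$ for the labeled sample average, $|\cdot|$ for the Euclidean norm, and $v^{\otimes2}=vv\T$.

\subsection{Models}

\paragraph{Point Process Model}
The encounters of each code are governed by a latent curve on $[0,C]$. Let $\cG$ be the $\sigma$-field generated by $T$, $C$, $U$ and these curves. Their joint distribution does not depend on $n$, but the distribution of $M=(M^{[1]},\dots,M^{[q]})$ may. Let $\phi\sj(t)$ be uniformly bounded vector-valued functions, which may also depend on $(C,U)$. We consider three kinds of feature vector $W$.

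\begin{enumerate}
\item[(F1)] \emph{Linear features of the intensity.} Given $\cG$, the encounter processes are independent Poisson processes with intensities $\tau_n\lambda\sj$. Here $\tau_n>0$ is a known scale and $\int\lambda\sj$ is bounded by a constant. The vector $W$ stacks the integrals $\int\phi\sj\lambda\sj$. The design is \emph{sparse} if $\tau_n$ is constant and \emph{growing} if $\tau_n\to\infty$.

\item[(F2)] \emph{Linear features of the density.} Given $\cG$ and $M$, the unordered encounter times are independent, and those of code $j$ have density $f\sj$. The vector $W$ stacks the integrals $\int\phi\sj f\sj$. The counts $M$ are independent of $\cG$, and $N/n\to\infty$. For a multi-index $k$, let $|k|=\sum_jk_j$, $k!=\prod_jk_j!$ and $p_k=\pr(M\ge k)$, with coordinatewise inequality. We require
\begin{equation}\label{tail}
\big(k!\,\inf\nolimits_n p_k^{1/2}\big)^{1/|k|}\to\infty\qquad\text{as }|k|\to\infty .
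\end{equation}
The design is \emph{sparse} if the distribution of $M$ is fixed and \emph{growing} if $\min_jM\sj\to\infty$ in probability.

\item[(F3)] \emph{Analytic features of the density.} Given $\cG$ and $M$, the encounter times are as in (F2), but $M$ may depend on $\cG$ in any way. The stacked vector $x=(\int\phi\sj f\sj)_j$ lies in a known compact set $\mathcal X$, and $W=\Psi(x)$. The known map $\Psi$ is real at real points, and is bounded and holomorphic on the complex $2\rho$-neighborhood of $\mathcal X$ for some $\rho>0$. There are known integers $m_n$ with $m_n/\log n\to\infty$ and $\pr(\min_jM\sj<m_n)=O(n^{-1})$. This design is always called \emph{growing}.
\end{enumerate}

Every design below is assumed to be sparse or growing. FPCA scores of the density fall under (F2). Condition \eqref{tail} holds if $p_k\ge c^{|k|+1}/k!$ for some $c>0$. This covers Poisson, zero-truncated Poisson and mixed Poisson counts with any fixed positive rates, and stochastically larger counts. An example of (F3) is the peak time of a truncated Gaussian curve on a rescaled window, with parameters in a compact set, since this peak is an analytic function of the first two moments.

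\paragraph{Event Time Model}
With $Z=(U\T,W\T)\T\in\mathbb R^d$, the PO model is
\begin{equation}\label{po}
\pr(T\le t\mid Z)=\frac{\alpha(t)e^{\beta\T Z}}{1+\alpha(t)e^{\beta\T Z}},\qquad 0\le t\le\cE .
\end{equation}
We abbreviate $\theta=e^{-\beta\T Z}$ and $r(t)=\{\theta+\alpha(t)\}^{-1}$, so that the conditional hazard measure is $r\,d\alpha$. The latent curves may depend on $T$ in ways not captured by $Z$.

\subsection{Estimation}

\subsubsection{Step I: Corrected Features}

For each labeled patient we construct an entire function $Q_n(b)$ of $b\in\mathbb C^d$ that estimates $e^{b\T Z}$ with negligible bias. Partition $b$ into $b_U$ and $b_W$, and in (F1) and (F2) partition $b_W$ into $b_1,\dots,b_q$. Let $\wh\phi\sj$ be uniformly bounded estimates computed from the unlabeled data. We assume throughout that
\[
\gamma_N:=\max_j\sup|\wh\phi\sj-\phi\sj|=o_p(n^{-1/2}).
\]
This is trivial for prespecified $\phi\sj$. For a uniformly consistent FPCA estimate, it holds when $N$ grows fast enough relative to $n$.

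Under (F1), let $t_l\sj$ denote the encounter times and set
\begin{equation}\label{q1}
Q_n(b)=e^{b_U\T U}\prod_{j=1}^q\prod_{l=1}^{M\sj}\big\{1+\tau_n^{-1}b_j\T\wh\phi\sj(t_l\sj)\big\}.
\end{equation}

Under (F2), choose $k_j$ distinct encounters of each code $j$ and multiply the corresponding values $b_j\T\wh\phi\sj(t_l\sj)$. Let $V_k(b)$ be the average of this product over all choices, with $V_0=1$. Set
\begin{equation}\label{q2}
Q_n(b)=e^{b_U\T U}\sum_{k\le M}\frac{V_k(b)}{k!\,\wh p_k},\qquad
\wh p_k=\frac{1+\#\{\text{unlabeled patients with }M\ge k\}}{N+1}.
\end{equation}

Under (F3), set $Q_n=1$ if $\min_jM\sj<m_n$. Otherwise let $J=\lceil\log_2n\rceil$. For each code, draw at random $J+1$ disjoint blocks of encounters, the first of size $\lfloor m_n/2\rfloor$ and the others of size $\lfloor m_n/(2J)\rfloor$. Let $\bar x_0,\dots,\bar x_J$ stack the block averages of the $\wh\phi\sj$, and let $x^\circ$ be a point of $\mathcal X$ nearest to $\bar x_0$. With $F_b=\exp(b_W\T\Psi)$, set
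\begin{equation}\label{q3}
Q_n(b)=e^{b_U\T U}\sum_{k=0}^J\frac1{k!}F_b^{(k)}(x^\circ)[\bar x_1-x^\circ,\dots,\bar x_k-x^\circ],
\end{equation}
where the $k$th derivative is viewed as a $k$-linear form.

For any entire $Q$, let $\cD_Q$ be the linear operator on functions of $z$ defined by
\[
\cD_Q(e^{b\T z})=Q(b),\qquad \cD_Q(ze^{b\T z})=\nabla Q(b).
\]
When $Q$ is the function $e_Z(b)=e^{b\T Z}$, this operator is evaluation at $z=Z$.

\subsubsection{Step II: Initial Estimation of the PO Model}

Let $c_t=I(C>t\text{ or }C=\cE)$, $a_t=c_tI(T\le t)$ and $s_t=c_tI(T>t)$. These processes are observable and right-continuous on $[0,\cE]$. Independent censoring and \eqref{po} give
\begin{equation}\label{odds}
\theta\,E(a_t\mid Z)=\alpha(t)E(s_t\mid Z).
\end{equation}
Let $b_0$ and $z_0$ be known bounds on $|\beta|$ and $|Z|$. Define $\wt\beta$ as a minimizer over real $|b|\le b_0$ of
\[
\Phi_n(b)=\PP_n\{a_\cE Q_n(-b/2)\}\;\PP_n\{s_\cE Q_n(b/2)\}.
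\]
This is a corrected form of the exponential loss for logistic regression \citep{friedman}, with the intercept profiled out. We then put
\[
\wt\alpha(t)=\PP_n\{a_tQ_n(-\wt\beta)\}/\PP_ns_t .
\]
Estimators are defined arbitrarily if a denominator vanishes, an event whose probability tends to zero.

\subsubsection{Step III: Update with Polynomial Weights}

Let $h:[0,\cE]\to\mathbb R^d$ and $H(t)=\int_{(0,t]}h\,d\alpha$ solve the linear equation
\begin{equation}\label{h}
h(t)=\frac{E[(1+\Delta)Y(t)r(X)^2\{\theta Z+H(X)\}]}{E\{(1+\Delta)Y(t)r(X)\}} .
\end{equation}
Lemma \ref{lem:score} shows that the solution is unique, and that the efficient score when $Z$ is observed is
\begin{align}
S&=\Delta\{Z-h(X)\}-(1+\Delta)r(X)\{\alpha(X)Z-H(X)\}\label{S1}\\
&=\Delta\,\omega(X,Z)\{\theta+\alpha(X)\}-\int_{(0,X]}\omega(t,Z)\,d\alpha(t),\label{S2}
\end{align}
where $\omega(t,Z)=\{\theta Z+H(t)\}r(t)^2-h(t)r(t)$. Write $\cI=E(S^{\otimes2})$. Expression \eqref{S2} has mean zero for every bounded weight $\omega$. We may therefore replace $r$ by a polynomial in $\theta$, to which $\cD_{Q_n}$ applies, without introducing bias.

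Split the labeled data into two halves, and compute the following from the first half.
\begin{enumerate}
\item Obtain $(\wt\beta,\wt\alpha)$ by Step II, and let $\check\alpha(t)=\sup_{u\le t}\wt\alpha(u)$. For each patient, let $\check Z$ be the projection of $\nabla Q_n(0)$ onto the ball of radius $z_0$.
\item Solve \eqref{h} with sample averages in place of expectations and $(\wt\beta,\check\alpha,\check Z)$ in place of $(\beta,\alpha,Z)$. Call the solution $(\check h,\check H)$. Let $\check\cI$ be the sample average of $S^{\otimes 2}$ after the same substitutions in \eqref{S1}.
\item For an integer $K\ge1$, put $L=e^{b_0z_0}+\check\alpha(\cE)$ and
\begin{equation}\label{weights}
\begin{split}
r_K(t,z)&=\frac1L\sum_{k=0}^{K-1}\Big\{1-\frac{e^{-\wt\beta\T z}+\check\alpha(t)}L\Big\}^k,\\
\check\omega(t,z)&=\{e^{-\wt\beta\T z}z+\check H(t)\}r_K(t,z)^2-\check h(t)r_K(t,z).
\end{split}
\end{equation}
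\end{enumerate}
For a patient in the second half, define
\begin{equation}\label{psi}
\check\psi(Q)=\cD_Q\Big[\Delta\,\check\omega(X,z)\{e^{-\wt\beta\T z}+\wt\alpha(X)\}-\int_{(0,X]}\check\omega(t,z)\,d\wt\alpha(t)\Big].
\end{equation}
With $\PP^{(1)}$ and $\PP^{(2)}$ denoting averages over the two halves, let
\[
\wh\beta^{(1)}=\wt\beta+(\check\cI+K^{-1}I_d)^{-1}\PP^{(2)}\check\psi(Q_n).
\]
Exchanging the halves gives $\wh\beta^{(2)}$. The proposed estimator is $\wh\beta=(\wh\beta^{(1)}+\wh\beta^{(2)})/2$.

\section{Asymptotic Results}

Expectations involving $Q_n$ are conditional on the unlabeled data, and $\|\cdot\|_2$ is the corresponding $L_2$ norm. We use the following conditions.
\begin{enumerate}
\item[(C1)] $T$ and $C$ are independent given $Z$, $\pr(C=\cE)>0$, and $\var(Z\mid C=\cE)$ is positive definite.
\item[(C2)] $\alpha$ is continuous and nondecreasing, with $0=\alpha(0)<\alpha(\cE)<\infty$.
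\item[(C3)] $|Z|\le z_0$ and $|\beta|<b_0$.
\item[(C4)] There is a random entire function $Q_\infty$, whose joint distribution with $(T,C,Z)$ does not depend on $n$, such that for every $B$ we have $\sup_{|b|\le B}\|Q_\infty(b)\|_2<\infty$ and
\begin{align*}
\epsilon_n(B)&:=\sup_{|b|\le B}\|Q_n(b)-Q_\infty(b)\|_2=o_p(1),\\
\delta_n(B)&:=\sup_{|b|\le B}E\big|E\{Q_n(b)\mid T,C,Z\}-e^{b\T Z}\big|=o_p(n^{-1/2}).
\end{align*}
The suprema are over complex $b$.
\end{enumerate}
The atom of $C$ at $\cE$ and the boundedness of $Z$ are also assumed by \citet{liang}. We do not need their Lipschitz censoring density, their two derivatives of $\log\alpha'$, or any condition on knots. Condition (C4) takes the place of exactly observed features. It holds trivially for $Q_n=e_Z$, and the next result verifies it for our constructions.

\begin{proposition}\label{prop}
Under (C3), each of \eqref{q1}, \eqref{q2} and \eqref{q3} satisfies (C4) in its setting. In a growing design, $Q_\infty=e_Z$.
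\end{proposition}

\begin{theorem}\label{th1}
Under (C1)--(C4), $n^{1/2}(\wt\beta-\beta,\wt\alpha-\alpha)$ converges weakly in $\mathbb R^d\times\ell^\infty[0,\cE]$ to a tight mean-zero Gaussian limit.
\end{theorem}

\begin{theorem}\label{th2}
Assume (C1)--(C4).
\begin{enumerate}
\item[(a)] For every fixed $K$, $n^{1/2}(\wh\beta-\beta)\to\mathrm{Normal}\{0,E(\chi^{\otimes2})\}$ in distribution, where $\chi$ is given in \eqref{chi}.
\item[(b)] Suppose that $Q_\infty=e_Z$, and that $K=K_n\to\infty$ with
\begin{equation}\label{K}
e^{cK}\{\epsilon_n(cK)+n^{1/2}\delta_n(cK)\}=o_p(1)\quad\text{for every }c>0 .
\end{equation}
Then $\check\cI\to\cI$ in probability and
\[
n^{1/2}(\wh\beta-\beta)=n^{1/2}\,\cI^{-1}\PP_nS+o_p(1)\to\mathrm{Normal}(0,\cI^{-1}).
\]
Condition \eqref{K} holds whenever $K_n\to\infty$ sufficiently slowly.
\end{enumerate}
\end{theorem}

Combining Proposition \ref{prop} with Theorem \ref{th2} gives our main conclusion.

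\begin{corollary}\label{cor}
Assume (C1)--(C3). In the sparse designs (F1) and (F2), $\wh\beta$ with fixed $K$ is root-$n$ normal with no asymptotic bias. In the growing designs (F1), (F2) and (F3), $\wh\beta$ with slowly increasing $K$ is asymptotically equivalent to an efficient estimator that observes the features exactly. In (F1) and (F2), the counts may diverge at any rate.
\end{corollary}

The covariance $\cI^{-1}$ is the limit of the covariance $A^{-1}\Sigma(A^{-1})\T$ in Theorem 2 of \citet{liang}; see the remark after Lemma \ref{lem:score}. For exactly observed features, its attainability is classical \citep{murphy}. The new point is that it is attained from the encounter records alone.

The degree $K$ can be chosen explicitly in the growing designs (F1) and (F3). Let $\eta_n\to0$ be deterministic. Suppose that $\tau_n^{-1/2}+n^{1/2}\gamma_N=O_p(\eta_n)$ under (F1), or that $(\log n/m_n)^{1/2}+n^{-1/2}+n^{1/2}\gamma_N=O_p(\eta_n)$ under (F3). Then $K_n=\lceil\log\log(1/\eta_n)\rceil$ satisfies \eqref{K}, by \eqref{f1bound} and \eqref{f3bound}.

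We next ask whether the tail condition \eqref{tail} is needed. Consider the sampling scheme of (F2), without \eqref{tail} or the condition on $N$. Take $q=1$, no baseline covariates, $C=\cE=1$, $\alpha(t)=t$, and
\[
f=Wf_1+(1-W)f_0,
\]
where $f_0$ and $f_1$ are known densities with disjoint supports. The linear feature $W$ has an unknown density on $[0,1]$ with values in $[1/2,3/2]$. The distribution of $M$ is fixed, and we suppose that
\[
\kappa=\lim_{k\to\infty}\big(k!\,p_k^{1/2}\big)^{1/k}\in[0,\infty]
\]
exists. Call $\beta$ \emph{root-$n$ estimable at $\beta_0$} if some estimator has error $O_p(n^{-1/2})$, uniformly over these densities and over $\beta$ in some neighborhood of $\beta_0$.

\begin{theorem}\label{th3}
In this model the following statements hold.
\begin{enumerate}
\item[(a)] If $|\beta_0|<4\kappa$, then $\beta$ is root-$n$ estimable at $\beta_0$. The estimator needs no unlabeled data and uses neither $\alpha$ nor the values $p_k$.
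\item[(b)] If $|\beta_0|>4\kappa$ and $N=O(n)$, then $\beta$ is not root-$n$ estimable at $\beta_0$, even when $\alpha$ and the distribution of $M$ are known.
\item[(c)] If $M$ is bounded and $\beta_0\ne0$, the conclusion of (b) holds for every sequence $N=N_n$.
\end{enumerate}
\end{theorem}

Thus, for $N=O(n)$, root-$n$ estimation is possible at every effect size if and only if $\kappa=\infty$, which is \eqref{tail}. Every finite positive value of $\kappa$ occurs, for instance when $p_k=\kappa^{2k}/(k!)^2$ for large $k$. Part (c) shows that a large unlabeled sample cannot by itself make the feature error negligible, whichever estimator is used.

\section{Discussion}

We have shown that root-$n$ inference on feature effects does not require accurate features for any individual patient. It suffices to estimate $e^{b\T Z}$ with small bias, and the occasional patients with many encounters make this possible for linear features of the density. The unlabeled data supply the basis functions and the tail probabilities of the counts.

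Some questions remain open. In a sparse design we do not claim that $\wh\beta$ has the smallest possible variance. Theorem \ref{th3} does not cover the boundary $|\beta_0|=4\kappa$, and its lower bound does not cover unbounded counts with $N/n\to\infty$. Peaks and change points are covered when they are analytic functions of finitely many linear features, but not for fully nonparametric curves. The independence of $M$ and $\cG$ in (F2) is a real restriction, which (F1) and (F3) do not impose. Finally, our results are asymptotic and we report no numerical study. The variance of $Q_n(b)$ can grow quickly with $|b|$, so the choice of $K$ in small samples deserves investigation.

\appendix
\section*{Appendices}

Appendix A verifies (C4). Appendix B proves Theorems \ref{th1} and \ref{th2}, and Appendix C proves Theorem \ref{th3}. Two auxiliary lemmas are collected in Appendix D.

The letter $c$ denotes a positive constant that may change between occurrences and does not depend on $n$, $K$ or $b$. A constant $c_B$ may also depend on $B$. For a function $g$ on $[0,\cE]$, $\|g\|_V$ is its supremum norm plus its total variation. For a holomorphic function $F$, $[F]_B$ is the largest modulus of $F$ and its partial derivatives of order at most two on $\{b\in\mathbb C^d:|b|\le B\}$.

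\section{Bias and Variance of the Corrected Features}

\subsection*{Proof of Proposition \ref{prop}}

By Jensen's inequality, it suffices to bound the bias conditionally on any $\sigma$-field containing that of $(T,C,Z)$. In (F1) and (F2), let $Z'$ be the version of $Z$ defined with $\wh\phi$ in place of $\phi$. Then $|Z'-Z|\le c\gamma_N$.

\paragraph{Setting (F1).}
A Poisson process with finite mean measure $\Lambda$ satisfies $E\prod_l\{1+g(t_l)\}=\exp(\int g\,d\Lambda)$ for bounded complex $g$, as is seen by conditioning on the number of points. Since $|1+g|^2=1+g+\bar g+|g|^2$, we get
\[
E\{Q_n(b)\mid\cG\}=e^{b\T Z'},\qquad
E\{|Q_n(b)|^2\mid\cG\}=|e^{b\T Z'}|^2\exp\Big(\tau_n^{-1}\sum_j\int|b_j\T\wh\phi\sj|^2\lambda\sj\Big).
\]
Consequently
\begin{equation}\label{f1bound}
\delta_n(B)\le\gamma_Ne^{c(1+B)},\qquad
\sup_{|b|\le B}\|Q_n(b)-e^{b\T Z}\|_2\le(\tau_n^{-1/2}+\gamma_N)e^{c(1+B^2)}.
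\end{equation}
This settles the growing design. In the sparse design, let $Q_\infty$ be \eqref{q1} with $\phi$ in place of $\wh\phi$. Telescoping the product gives $|Q_n(b)-Q_\infty(b)|\le\gamma_Nc_B^{1+\sum_jM\sj}$ for $|b|\le B$. The total count is conditionally Poisson with bounded mean, so $\epsilon_n(B)\le c_B\gamma_N$.

\paragraph{Setting (F2).}
If $R$ is binomial with parameters $N$ and $p$, direct summation gives $E(1+R)^{-1}\le\{(N+1)p\}^{-1}$ and $E\{(1+R)(2+R)\}^{-1}\le\{(N+1)p\}^{-2}$. Taking expectations over the unlabeled data, we obtain $E(p_k/\wh p_k)\le1$ and $E(p_k/\wh p_k)^2\le2$. Also $E(\wh p_k-p_k)^2\le(Np_k+1)/N^2$. The Cauchy--Schwarz inequality when $Np_k\ge1$, and the triangle inequality otherwise, yield
\begin{equation}\label{phat}
E|p_k/\wh p_k-1|\le2\min\{1,(Np_k)^{-1/2}\}.
\end{equation}

Fix $B$, and let $A>0$ bound $|b_j\T\wh\phi\sj|$ and $|b_j\T\phi\sj|$ for $|b|\le B$. Then $|V_k(b)|\le A^{|k|}$. Because $M$ is independent of $\cG$,
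\[
E\{I(M\ge k)V_k(b)\mid\cG\}=p_k\prod_j\Big(b_j\T\int\wh\phi\sj f\sj\Big)^{k_j}.
\]
Comparison with the power series of $e^{b\T Z'}$ gives
\begin{equation}\label{f2bias}
\delta_n(B)\le c_B\sum_k\frac{A^{|k|}}{k!}\Big|\frac{p_k}{\wh p_k}-1\Big|+c_B\gamma_N .
\end{equation}
By \eqref{tail}, $\sum_kA^{|k|}/(k!\inf_np_k^{1/2})$ is finite for every $A$. So \eqref{phat} shows that the right side of \eqref{f2bias} is $O_p(N^{-1/2})+c_B\gamma_N=o_p(n^{-1/2})$.

Let $Q_n^0$ be \eqref{q2} with the true $\phi$ and $p_k$. By Minkowski's inequality,
\[
\sup_{|b|\le B}\|Q_n(b)-Q_n^0(b)\|_2\le c_B\sum_k\frac{A^{|k|}}{k!\,p_k^{1/2}}\Big(\Big|\frac{p_k}{\wh p_k}-1\Big|+|k|\gamma_N\Big).
\]
This is $o_p(1)$ by \eqref{phat} and dominated convergence. The $k$th term of $Q_n^0$ has $L_2$ norm at most $c_BA^{|k|}/(k!\inf_np_k^{1/2})$, which is summable. In the sparse design we can therefore take $Q_\infty=Q_n^0$.

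In the growing design, $p_k\to1$ for each $k$. For $k\neq0$, the $U$-statistic $V_k$ is a symmetrization of an average over disjoint blocks, so its conditional variance is at most $A^{2|k|}/\min_{j:k_j>0}\lfloor M\sj/k_j\rfloor$. Hence each term of $Q_n^0(b)$ tends in $L_2$ to the corresponding term of the series for $e^{b\T Z}$, uniformly in $|b|\le B$. Dominated convergence gives (C4) with $Q_\infty=e_Z$.

\paragraph{Setting (F3).}
The event $\min_jM\sj<m_n$ contributes at most $e^{c(1+|b|)}n^{-1}$ to the bias and $e^{c(1+|b|)}n^{-1/2}$ to the $L_2$ error. We work on its complement, conditionally on $\cG$ and $M$, and omit the factor $e^{b_U\T U}$. We may assume that $\gamma_N$ and $J/m_n$ are small.

Apply Cauchy's formula to $F_b(x^\circ+\sum_iu_iv_i)$ on the polydisc $|u_i|\le\rho/(k|v_i|)$. Since $k^k\le e^kk!$,
\begin{equation}\label{multi}
|F_b^{(k)}(x^\circ)[v_1,\dots,v_k]|/k!\le e^{c|b|}\prod_{i=1}^k(e|v_i|/\rho).
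\end{equation}
Let $x'=(\int\wh\phi\sj f\sj)_j$. Given $\bar x_0$, the vectors $\bar x_1,\dots,\bar x_J$ are independent with mean $x'$ and root mean squared error at most $c_0(J/m_n)^{1/2}$, for a constant $c_0$. Put
\[
y=(e/\rho)\{|x'-x^\circ|+c_0(J/m_n)^{1/2}\}.
\]
By \eqref{multi}, the $k$th term of \eqref{q3} has conditional $L_2$ norm at most $e^{c|b|}y^k$. Its conditional mean is the $k$th term of the Taylor series of $F_b(x')$ about $x^\circ$. Since $x\in\mathcal X$, we have $|x^\circ-x|\le2|\bar x_0-x|$, and so $|x'-x^\circ|\le2|\bar x_0-x'|+c\gamma_N$. Hence $y\le c$ and $\|y\|_2\le c\{(J/m_n)^{1/2}+\gamma_N\}$. Hoeffding's inequality gives $\pr(y>1/2)\le ce^{-m_n/c}$.

On $\{y\le1/2\}$, the conditional bias relative to $F_b(x')$ is at most $e^{c|b|}2^{-J}$, and the conditional $L_2$ error is at most $4e^{c|b|}y$. The event $\{y>1/2\}$ contributes at most $e^{c|b|}c^Je^{-m_n/c}$ in $L_2$, and $c^Je^{-m_n/c}=O(n^{-1})$ because $m_n/\log n\to\infty$. Finally, $|F_b(x')-F_b(x)|\le e^{c(1+|b|)}\gamma_N$. With $Q_\infty=e_Z$ we conclude that, with probability tending to one, for all $B$,
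\begin{equation}\label{f3bound}
\begin{split}
\delta_n(B)&\le e^{c(1+B)}(n^{-1}+\gamma_N),\\
\epsilon_n(B)&\le e^{c(1+B)}\{(\log n/m_n)^{1/2}+n^{-1/2}+\gamma_N\}.
\end{split}
\end{equation}
This completes the proof.\hfill$\square$

\section{Asymptotics of the PO Estimators}

By (C1) and (C2), $\mathcal M(t)=\Delta I(X\le t)-\int_0^tYr\,d\alpha$ is a martingale with predictable variation $\int_0^tYr\,d\alpha$. In particular, for bounded $g$,
\begin{equation}\label{comp}
E\{\Delta g(X,Z)\}=E\int Y(t)g(t,Z)r(t)\,d\alpha(t).
\end{equation}
For such $g$, define $\Pi_g(t)=E[Y(t)\{\Delta g(X,Z)-g(t,Z)\}]$.

\begin{lemma}\label{lem:score}
(i) Consider \eqref{h} for any distribution of $(X,\Delta,Z)$ with $|Z|\le z_0$ and $\pr(X=\cE)>0$, any $|\beta|\le b_0$, and any finite nondecreasing right-continuous $\alpha$ with $\alpha(0)=0$. Its right side is a contraction in the supremum norm, with factor at most $\alpha(\cE)/\{e^{-b_0z_0}+\alpha(\cE)\}$. For the unique bounded solution, $\|h\|_V$ is bounded in terms of $z_0$, $b_0$, an upper bound on $\alpha(\cE)$ and a lower bound on $\pr(X=\cE)$.

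(ii) Under (C1)--(C3), \eqref{S1} and \eqref{S2} agree and give the efficient score when $Z$ is observed. Moreover, $\Pi_\omega(t)=0$ for every $t$, $\cI=E\{\Delta\,\omega(X,Z)\theta Z\T\}$, and $\cI$ is positive definite.
\end{lemma}

\begin{proof}
(i) The right side of \eqref{h} is a weighted mean of $r(X)\{\theta Z+H(X)\}$, and $|H(X)|\le\|h\|_\infty\alpha(X)$. This gives the contraction factor. As $r(X)\{\theta+\alpha(X)\}=1$, the map preserves the ball $\|h\|_\infty\le z_0$. The numerator in \eqref{h} is the expectation of $Y(t)$ times a bounded variable, and the denominator is monotone and bounded away from zero. This bounds the variation.

(ii) Suppose that $dF=\dot F\,d\alpha$, where $F$ and $\dot F$ are bounded functions of $(t,Z)$. Then $Y(t)\{F(X)-F(t)\}=\int_t^\cE Y\dot F\,d\alpha$, so \eqref{comp} gives
\[
E\{Y(t)F(t)\}=E[Y(t)\{F(X)-\Delta\dot F(X)/r(X)\}].
\]
Apply this to $r$, for which $\dot r=-r^2$, and to $F=(\theta Z+H)r^2$, for which $\dot F=hr^2-2rF$. Since $\omega=F-hr$, we obtain
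\begin{align*}
E\{Y(t)r(t)\}&=E\{(1+\Delta)Y(t)r(X)\},\\
E\{Y(t)F(t)\}&=E\{(1+\Delta)Y(t)F(X)\}+E\{Y(t)\Delta\,\omega(X,Z)\}.
\end{align*}
Subtracting $h(t)$ times the first line from the second and using \eqref{h} gives $\Pi_\omega(t)=0$.

For bounded $g$, let $G(t)=\int_0^tg\,d\alpha$. The scores for $\beta$ and for the perturbation $e^{ug}d\alpha$ at $u=0$ are
\begin{align*}
\ell_\beta&=\Delta Z-(1+\Delta)r(X)\alpha(X)Z=\int\theta Zr\,d\mathcal M,\\
\ell_g&=\Delta g(X)-(1+\Delta)r(X)G(X)=\int(g-Gr)\,d\mathcal M .
\end{align*}
Thus \eqref{S1} equals $\ell_\beta-\ell_h=\int(\omega/r)\,d\mathcal M$, which is \eqref{S2}. By \eqref{comp} and Fubini's theorem,
\[
E(S\ell_g)=E\int Y\omega(g-Gr)\,d\alpha=-\int\Pi_\omega\,dG=0 .
\]
Also $E(S\mid C,Z)=0$. Hence $S$ is the efficient score, and
\[
\cI=E(S\ell_\beta\T)=E\int Y\omega\,\theta Z\T r\,d\alpha=E\{\Delta\,\omega(X,Z)\theta Z\T\}.
\]
On $\{s_\cE=1\}$ we have $S=-r(\cE)\{\alpha(\cE)Z-H(\cE)\}$. The distribution of $Z$ on this event is equivalent to its distribution given $C=\cE$. By (C1), $u\T S=0$ almost surely therefore forces $u=0$.
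\end{proof}

\noindent\emph{Remark.} By the information identities, the matrices $\Sigma$ and $-A$ in Theorem 2 of \citet{liang} both equal the covariance of the residual of $\ell_\beta$ after projection onto the scores $\ell_g$ with $g$ a spline. The map $g\mapsto\ell_g$ is bounded on $L_2(d\alpha)$, and splines approximate $h$ in that space as the mesh tends to zero. So their covariance tends to $\cI^{-1}$.

\subsection*{Proof of Theorem \ref{th1}}

Condition (C4) implies $E\{Q_\infty(b)\mid T,C,Z\}=e^{b\T Z}$. For $g_t=a_t$ or $s_t$ and every $B$, Lemma \ref{lem:cauchy} gives
\begin{equation}\label{unif}
\begin{split}
\sup_t[\PP_n\{g_t(Q_n-Q_\infty)\}]_B&=O_p\{n^{-1/2}\epsilon_n(B+1)+\delta_n(B+1)\}=o_p(n^{-1/2}),\\
\sup_t[\PP_n(g_tQ_\infty)-E(g_te_Z)]_B&=O_p(n^{-1/2}).
\end{split}
\end{equation}
Let $\Phi(b)=E(a_\cE e^{-b\T Z/2})E(s_\cE e^{b\T Z/2})$. By \eqref{unif}, $\Phi_n-\Phi$ and its first two derivatives are $O_p(n^{-1/2})$ uniformly on $|b|\le b_0$. Identity \eqref{odds} gives $\nabla\Phi(\beta)=0$. For two independent patients,
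\[
\nabla^2\Phi(b)=\tfrac14E\{a_{\cE,1}s_{\cE,2}(Z_2-Z_1)^{\otimes2}e^{b\T(Z_2-Z_1)/2}\},
\]
which is positive definite uniformly on the real ball by (C1)--(C3). Since $\Phi_n(\wt\beta)\le\Phi_n(\beta)$, we have $c|\wt\beta-\beta|^2\le(\Phi-\Phi_n)(\wt\beta)-(\Phi-\Phi_n)(\beta)$. Therefore
\begin{equation}\label{basic}
|\wt\beta-\beta|\le c\sup_{|b|\le b_0}|\nabla(\Phi_n-\Phi)(b)|.
\end{equation}
The right side is $O_p(n^{-1/2})$, so $\nabla\Phi_n(\wt\beta)=0$ with probability tending to one.

Put $v=E(s_\cE e^{\beta\T Z/2})$, $\mu=E(s_\cE Ze^{\beta\T Z/2})/v$ and $V=\alpha(\cE)E\{s_\cE(Z-\mu)^{\otimes2}e^{\beta\T Z/2}\}$. Using \eqref{odds}, we find $\nabla^2\Phi(\beta)=vV/2$. Linearizing the products in $\nabla\Phi_n(\beta)$ and applying \eqref{unif} gives $\nabla\Phi_n(\beta)=-(v/2)V\PP_n\xi+o_p(n^{-1/2})$, where
\[
\xi=V^{-1}\cD_{Q_\infty}\big[(z-\mu)\{a_\cE e^{-\beta\T z/2}-\alpha(\cE)s_\cE e^{\beta\T z/2}\}\big].
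\]
Hence $\wt\beta-\beta=\PP_n\xi+o_p(n^{-1/2})$.

Next, $\wt\alpha(t)-\alpha(t)=\PP_n\{a_tQ_n(-\wt\beta)-\alpha(t)s_t\}/\PP_ns_t$, and $\PP_ns_t\to Es_t\ge Es_\cE>0$ uniformly in $t$. A Taylor expansion in $\wt\beta$ and \eqref{unif} show that $\|\wt\alpha-\alpha-\PP_n\zeta\|_\infty=o_p(n^{-1/2})$, where
\[
\zeta(t)=\{a_tQ_\infty(-\beta)-\alpha(t)s_t-E(a_t\theta Z)\T\xi\}/Es_t .
\]
Both $\xi$ and $\zeta(t)$ have mean zero by \eqref{odds}, and $E(|\xi|^2+\|\zeta\|_\infty^2)<\infty$. The classes $\{a_tQ_\infty(-\beta)\}$ and $\{s_t\}$ are finite sums of VC-subgraph classes with square-integrable envelopes, as shown in the proof of Lemma \ref{lem:cauchy}. They are therefore Donsker. The other functions of $t$ in $\zeta$ are deterministic and bounded, so the continuous mapping theorem completes the proof.\hfill$\square$

\subsection*{Proof of Theorem \ref{th2}}

For each fixed $k$, (C4) gives $e^{k^2}\{\epsilon_n(k^2)+n^{1/2}\delta_n(k^2)\}=o_p(1)$. By diagonalization, this remains true along some sequence $k=k_n\to\infty$. Monotonicity then gives \eqref{K} for every $K_n\le k_n$. In particular \eqref{K} holds for fixed $K$, and we treat (a) and (b) together. Expectations are now also conditional on the first half of the labeled data. Bounds by constants hold with probability tending to one.

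\paragraph{Convergence of the weights.}
Theorem \ref{th1} and the monotonicity of $\alpha$ give $\|\check\alpha-\alpha\|_\infty=o_p(1)$. Let $Z_\infty$ be the projection of $\nabla Q_\infty(0)$ onto the ball of radius $z_0$. By Lemma \ref{lem:cauchy}, $\PP^{(1)}|\check Z-Z_\infty|=o_p(1)$. Define $h_\infty$, $H_\infty$ and $\cI_\infty$ from \eqref{h} and \eqref{S1} by putting $Z_\infty$ in place of $Z$, including in $\theta$ and $r$.

Write $\mathcal T$ for this population contraction and $\check{\mathcal T}$ for the empirical one. By Lemma \ref{lem:parts}(i), $\int_{(0,t]}h_\infty\,d\check\alpha\to H_\infty(t)$ uniformly in probability. The integrands in \eqref{h} are bounded and Lipschitz in $(\beta,Z,\alpha(X),H(X))$. The Glivenko--Cantelli theorem therefore gives $\|\check{\mathcal T}h_\infty-\mathcal Th_\infty\|_\infty=o_p(1)$. Lemma \ref{lem:score}(i) now yields $\|\check h-h_\infty\|_\infty=o_p(1)$ and $\|\check h\|_V\le c$. It follows that $\|\check H-H_\infty\|_\infty=o_p(1)$, $\|\check H\|_V\le c$ and $\check\cI\to\cI_\infty$ in probability.

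In case (a), let $\omega_\infty$ be \eqref{weights} evaluated at $(\beta,\alpha,h_\infty,H_\infty)$, and let $\mathcal J=\cI_\infty+K^{-1}I_d$. In case (b) we have $Z_\infty=Z$, $h_\infty=h$ and $\cI_\infty=\cI$; here let $\omega_\infty=\omega$ and $\mathcal J=\cI$. In both cases $\check\cI+K^{-1}I_d$ tends in probability to the invertible matrix $\mathcal J$.

For $|z|\le z_0$, the number $y=e^{-\wt\beta\T z}+\check\alpha(t)$ lies in $[e^{-b_0z_0},L]$, and $r_K=\{1-(1-y/L)^K\}/y$. On that interval, this function of $y$ and its derivative are bounded uniformly in $K$, and the function tends uniformly to $1/y$ as $K\to\infty$. So in both cases
\begin{equation}\label{wconv}
\sup_{t,|z|\le z_0}|\check\omega(t,z)-\omega_\infty(t,z)|=o_p(1),\qquad
\sup_{|z|\le z_0}\|\check\omega(\cdot,z)\|_V\le c ,
\end{equation}
and the same variation bound holds for $\omega_\infty$.

\paragraph{Replacing $Q_n$.}
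The bracket in \eqref{psi} has the form $\sum_{k=0}^{2K}(u_k+v_kz)e^{-k\wt\beta\T z}$, where $u_k$ and $v_k$ are functions of $(X,\Delta)$. The norm $\|\cdot\|_V$ is submultiplicative. Expanding \eqref{weights} and applying Lemma \ref{lem:parts}(i) thus gives $\sum_k(\sup|u_k|+\sup|v_k|)\le e^{cK}$. By Lemma \ref{lem:cauchy} and \eqref{K},
\begin{align}
\|\check\psi(Q_n)-\check\psi(Q_\infty)\|_2&\le e^{cK}\epsilon_n(cK)=o_p(1),\label{rep1}\\
|E\check\psi(Q_n)-E\check\psi(e_Z)|&\le e^{cK}\delta_n(cK)=o_p(n^{-1/2}).\label{rep2}
\end{align}

\paragraph{The empirical term.}
Define
\[
\psi_\infty=\cD_{Q_\infty}\Big[\Delta\,\omega_\infty(X,z)\{e^{-\beta\T z}+\alpha(X)\}-\int_{(0,X]}\omega_\infty(t,z)\,d\alpha(t)\Big].
\]
In case (b), $\cD_{Q_\infty}$ means evaluation at $Z$, so $\psi_\infty=S$. In both cases $E\psi_\infty=0$ by \eqref{comp}.

In case (a), the finitely many coefficients $u_k,v_k$ converge uniformly in probability to those of $\psi_\infty$. To see this for the integrals, first replace $d\wt\alpha$ by $d\alpha$ using Lemma \ref{lem:parts}(i), and then use uniform convergence of the integrands. Hence $|\check\psi(Q_\infty)-\psi_\infty|\le o_p(1)[Q_\infty]_{2Kb_0}$. In case (b), \eqref{wconv} and Lemma \ref{lem:parts}(i) show directly that $\check\psi(e_Z)-S=o_p(1)$ uniformly in $(X,\Delta,Z)$. With \eqref{rep1}, either case gives $\|\check\psi(Q_n)-\psi_\infty\|_2=o_p(1)$. The conditional Chebyshev inequality then implies
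\begin{equation}\label{emp}
\PP^{(2)}\check\psi(Q_n)=\PP^{(2)}\psi_\infty+E\check\psi(Q_n)+o_p(n^{-1/2}).
\end{equation}

\paragraph{The mean term.}
By \eqref{comp}, expression \eqref{S2} still has mean zero when $\omega$ is replaced by $\check\omega$. Subtracting it from $\check\psi(e_Z)$ and using $(\wt\alpha-\alpha)(X)=\int Y\,d(\wt\alpha-\alpha)$ gives the exact identity
\[
E\check\psi(e_Z)=E\{\Delta\,\check\omega(X,Z)(e^{-\wt\beta\T Z}-\theta)\}+\int\Pi_{\check\omega}\,d(\wt\alpha-\alpha).
\]
By \eqref{wconv}, the first term is $-\Gamma(\wt\beta-\beta)+o_p(n^{-1/2})$, where $\Gamma=E\{\Delta\,\omega_\infty(X,Z)\theta Z\T\}$. Also by \eqref{wconv}, $\Pi_{\check\omega}-\Pi_{\omega_\infty}$ has bounded variation norm and tends uniformly to zero in probability. Theorem \ref{th1} and Lemma \ref{lem:parts} show that the second term is
\[
\int\Pi_{\omega_\infty}\,d(\wt\alpha-\alpha)+o_p(n^{-1/2})=\PP^{(1)}\!\int\Pi_{\omega_\infty}\,d\zeta+o_p(n^{-1/2}).
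\]

Combine these expansions with \eqref{rep2} and \eqref{emp}, and average over the two orderings of the halves. The result is $\wh\beta-\beta=\PP_n\chi+o_p(n^{-1/2})$, with
\begin{equation}\label{chi}
\chi=\xi+\mathcal J^{-1}\Big(\psi_\infty-\Gamma\xi+\int\Pi_{\omega_\infty}\,d\zeta\Big).
\end{equation}
This vector is square integrable by Lemma \ref{lem:parts}(i), and has mean zero by Fubini's theorem. The central limit theorem proves (a). In case (b), Lemma \ref{lem:score}(ii) gives $\Pi_{\omega_\infty}=0$ and $\Gamma=\mathcal J=\cI$, so that $\chi=\cI^{-1}S$.\hfill$\square$

\section{The Threshold for Root-$n$ Estimation}

\subsection*{Proof of Theorem \ref{th3}(a)}

Center the feature by taking $\phi=1/2$ on the support of $f_1$ and $\phi=-1/2$ elsewhere. Then $Z=W-1/2$ satisfies \eqref{po} with the same $\beta$ and with baseline $e^{\beta/2}t$. Choose $b_0$ and $B'$ with $|\beta_0|<b_0<2B'<4\kappa$. Use half of the sample to compute the $\wh p_k$, and the other half to compute $\wt\beta$ from \eqref{q2}.

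For $|b|\le B'$ we have $|V_k(b)|\le(B'/2)^k$. Since $B'/2<\kappa$, the sum $\sigma=\sum_k(B'/2)^k/(k!\,p_k^{1/2})$ is finite. Minkowski's inequality and $E(p_k/\wh p_k)\le1$ show that $\sup_{|b|\le B'}\|Q_n(b)\|_2$ has expectation at most $\sigma$. By \eqref{phat} and \eqref{f2bias}, $\delta_n(B')$ has expectation at most $c\sigma n^{-1/2}$. Lemma \ref{lem:cauchy}, with radii $b_0/2<B'$, gives
\[
[\PP_n(gQ_n)-E(ge_Z)]_{b_0/2}=O_p(n^{-1/2}),\qquad g=a_\cE,\ s_\cE,
\]
where the average is over the second half. These bounds are uniform over $|\beta|\le b_0$ and the allowed densities of $W$. So is the lower bound on $\nabla^2\Phi$. Inequality \eqref{basic} completes the proof.\hfill$\square$

\subsection*{Proof of Theorem \ref{th3}(b) and (c)}

In case (c) we have $\kappa=0$, so $|\beta_0|>4\kappa$ in both cases. Let $R$ count the encounters in the support of $f_1$. Given $(M,W)$, it is binomial and independent of $T$. The vector $O=(M,R,X,\Delta)$ is sufficient for a labeled record, and $(M,R)$ is sufficient for an unlabeled one.

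Let $P_0$ be the model with $\beta=\beta_0$ and $W$ uniform, and let $\ell_\beta$ be the score for $\beta$ when $W$ is observed. Put $m_0=0$ in case (b), and let $m_0$ be an upper bound on $M$ in case (c). Let $\mathcal H$ be the space of bounded functions on $[0,1]$ that are orthogonal to all polynomials of degree at most $m_0$. We first prove that
\begin{equation}\label{zero}
\inf_{g\in\mathcal H}\|E\{\ell_\beta-g(W)\mid O\}\|_2=0 .
\end{equation}
It suffices to take $\varrho(O)\in L_2(P_0)$ with $E\{\varrho(O)g(W)\}=0$ for all $g\in\mathcal H$, and to show that $E\{\varrho(O)\ell_\beta\}=0$.

\paragraph{Analytic continuation.}
Let $\nu$ be Lebesgue measure on $[0,1]\times\{1\}$ plus a unit mass at $(1,0)$. When $e^{\beta W}=v$, the $\nu$-density of $(X,\Delta)$ is
\[
k_v(t,1)=v(1+vt)^{-2},\qquad k_v(1,0)=(1+v)^{-1}.
\]
It is holomorphic in $v\in D=\mathbb C\setminus(-\infty,-1]$, and uniformly bounded for $v$ in any compact subset of $D$. With $\varpi_m=\pr(M=m)$, define
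\[
A(v,w)=\sum_m\varpi_m\sum_{l=0}^m\binom ml w^l(1-w)^{m-l}\int\varrho(m,l,\cdot)\,k_v\,d\nu .
\]
Under $P_0$, the density of $O$ at any point with $M=m$ and $R=l$ is at least $c\varpi_m/(m+1)$. Therefore $\varpi_m\|\varrho(m,l,\cdot)\|_{L_2(\nu)}\le c\{(m+1)p_m\}^{1/2}$. For every $\kappa'>\kappa$, it follows that
\begin{equation}\label{type}
|A(v,w)|\le c(v)\sum_m\{(m+1)p_m\}^{1/2}(1+2|w|)^m\le c(v,\kappa')\,e^{2\kappa'|w|},
\end{equation}
with constants that are locally bounded in $v$. In particular, $A$ is holomorphic on $D\times\mathbb C$.

On $[0,1]$, the function $A(e^{\beta_0w},w)=E\{\varrho(O)\mid W=w\}$ is continuous and orthogonal to $\mathcal H$. Its residual after projection onto the polynomials of degree at most $m_0$ belongs to $\mathcal H$, and hence vanishes. So there is a polynomial $P$ with
\begin{equation}\label{curve}
A(e^{\beta_0w},w)=P(w)
\end{equation}
on $[0,1]$. The set $\Omega=\{w:\mathrm{Re}(\beta_0w)<0\}\cup\{w:|\mathrm{Im}(\beta_0w)|<\pi\}$ is open and connected, contains $[0,1]$, and is mapped into $D$ by $w\mapsto e^{\beta_0w}$. Thus \eqref{curve} holds throughout $\Omega$.

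\paragraph{Use of periodicity.}
Fix $v\in(0,1)$ and let $w(u)=(\log v+2\pi iu)/\beta_0$. For every integer $u$ we have $w(u)\in\Omega$ and $e^{\beta_0w(u)}=v$. The entire function
\[
F(u)=A\{v,w(u)\}-P\{w(u)\}
\]
therefore vanishes on the integers. Choose $\kappa'\in(\kappa,|\beta_0|/4)$. By \eqref{type}, $|F(u)|\le ce^{\sigma|u|}$ with $\sigma=4\pi\kappa'/|\beta_0|<\pi$. Carlson's theorem states that an entire function satisfying such a bound with $\sigma<\pi$, and vanishing on the nonnegative integers, is identically zero \citep[Section 9.2]{boas}. Hence $A(v,w)=P(w)$ for all $w$ and all $v\in(0,1)$, and then for all $v\in D$ by the identity theorem. Consequently
\[
E\{\varrho(O)\ell_\beta\}=\frac{d}{d\beta}\int_0^1A(e^{\beta w},w)\,dw\,\Big|_{\beta=\beta_0}=0 .
\]
Differentiation under the expectation is valid because the likelihood ratio has a bounded derivative near $\beta_0$. This proves \eqref{zero}.

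\paragraph{Two indistinguishable models.}
Fix $t,\eta>0$, and choose $g\in\mathcal H$ for which the norm in \eqref{zero} is at most $\eta$. Let $P_u$ have coefficient $\beta_0+u$ and feature density $1-ug$, where $u=tn^{-1/2}$. For large $n$, it belongs to the model. The likelihood ratio of $(O,W)$ relative to $P_0$ is $1+u\{\ell_\beta-g(W)\}+O(u^2)$ uniformly. Conditioning on $O$ shows that the $\chi^2$ divergence for one labeled record is at most $u^2\{\eta^2+o(1)\}$.

In case (b), the same bound holds for an unlabeled record, since $(M,R)$ is a function of $O$. In case (c), the unlabeled records have the same distribution under $P_0$ and $P_u$, because that distribution involves only the first $m_0$ moments of $W$. In either case, the divergence for the entire data set is at most $\exp\{ct^2\eta^2+o(1)\}-1$. As $\eta$ is arbitrary, the limiting total variation distance can be made arbitrarily small. The two-point testing bound gives, for every estimator $\beta_n^*$ and every neighborhood of $\beta_0$,
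\[
\liminf_{n\to\infty}\ \sup\ \pr\big(n^{1/2}|\beta_n^*-\beta|\ge t/2\big)\ge1/2 ,
\]
where the supremum is over that neighborhood and the allowed densities. Since $t$ is arbitrary, $\beta$ is not root-$n$ estimable at $\beta_0$.\hfill$\square$

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:cauchy}
For $0<B<B'$ there is a constant $c_*$, with $c_*\le c(B+1)^{2d}$ when $B'=B+1$, for which the following holds. If $F$ is holomorphic on $|u|<B'$, then $[F]_B$ is at most $c_*$ times the average of $|F|$ over that ball. If $F$ is a random such function attached to each patient, independently and identically, and $\sigma=\sup_{|u|<B'}\|F(u)\|_2<\infty$, then for $g_t=a_t$ or $s_t$,
\[
\|[F]_B\|_2\le c_*\sigma,\qquad E\sup_t[\PP_n(g_tF)-E(g_tF)]_B\le c\,c_*\sigma n^{-1/2}.
\]
\end{lemma}

\begin{proof}
By the mean value property and Cauchy's estimates, $F$ and its first two derivatives at $b$ are bounded by a constant times the integral of $|F|$ over the ball of radius $B'-B$ about $b$. This is the first assertion. Minkowski's inequality gives the second, which also justifies differentiation under expectations.

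By Fubini's theorem, the third assertion reduces to the bound
\[
E\sup_t|\PP_n\{g_tF(u)\}-E\{g_tF(u)\}|\le c\sigma n^{-1/2}
\]
for each fixed $u$. We have $c_t=1-I(C<\cE)I(C\le t)$, $a_t=\Delta I(X\le t)-\Delta(1-c_t)$ and $s_t=c_t-a_t$. So the real and imaginary parts of $g_tF(u)$ are finite sums of terms $\eta I(V\le t)$, for random variables $\eta,V$ with $|\eta|\le|F(u)|$. Each such class is VC-subgraph with index bounded by an absolute constant. The expected supremum of its empirical process is therefore at most $c\|\eta\|_2$ \citep[Theorems 2.6.7 and 2.14.1]{vw}.
\end{proof}

\begin{lemma}\label{lem:parts}
Let $G$ and $G_n$ be right-continuous functions of bounded variation on $[0,\cE]$ that vanish at zero.

(i) For every $x$, $|\int_{(0,x]}g\,dG|\le c\|g\|_V\|G\|_\infty$.

(ii) Suppose that the random functions $G_n$ converge weakly in $\ell^\infty[0,\cE]$ to a tight limit, that $\|g_n\|_\infty=o_p(1)$, and that $\|g_n\|_V=O_p(1)$. Then $\int g_n\,dG_n=o_p(1)$.
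\end{lemma}

\begin{proof}
For the indicator of an interval, the integral in (i) is at most $2\|G\|_\infty$ in modulus. A monotone function is a constant plus a signed mixture of such indicators, with total weight equal to its variation. The Jordan decomposition of each coordinate of $g$ proves (i).

For (ii), the limit lies in the closed subspace of c\`adl\`ag functions vanishing at zero, in which step functions are dense. Fix $\eta>0$. By tightness and the portmanteau theorem, there is a finite set of such step functions with the following property: for large $n$, with probability at least $1-\eta$, $G_n$ is within $\eta$ of one of them. The integral of $g_n$ against each of these functions is $o_p(1)$. By (i), the remaining error is at most $c\eta\|g_n\|_V$. Letting $\eta\to0$ completes the proof.
\end{proof}

\end{document}
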